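# Dynamic programming with weak value convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bounded monotone dynamic programs, Ren and Stachurski (2021) derive optimality and geometric convergence of value iteration from convexity of the aggregator and a strict boundary inequality. We assume instead that the aggregator is Lipschitz and weakly convex, a class containing every aggregator with a bounded, uniformly Hölder derivative. Suppose that each policy operator is globally stable in the supremum norm and that the value function is bounded away from the top of the value interval. We show that their conclusions then hold if and only if the upper envelope of the stationary policy iterates converges geometrically. In that case its rate is exactly the rate of value iteration. The state space is an arbitrary metric space. The criterion can be checked one policy at a time if the aggregator is convex, or if the state space is compact and the aggregator is continuous from above. Counterexamples show that weak convexity cannot be dropped.

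**Keywords:** Dynamic programming; Recursive preferences; Weak convexity; Value iteration

## 1. Introduction

Markov decision problems with recursive or ambiguity averse preferences aggregate rewards nonlinearly (Epstein & Zin, 1989; Ju & Miao, 2012), and their Bellman operators often fail to be contractions. Ren and Stachurski (2021) showed that the conclusions of the contractive theory survive when a monotone aggregator is convex in continuation values and maps an upper bound strictly downward. Their proof applies a fixed point theorem of Du (1990) twice, first to each policy operator and then to the Bellman operator.

We show that the second step does not need convexity. Let the aggregator be Lipschitz and convex up to an error of order $\|v-w\|^{1+\alpha}$. Let each policy operator be globally stable, and let the value function be bounded away from the upper bound. Then value iteration converges geometrically if and only if the upper envelope of the stationary policy iterates does, and the rates agree (Theorem 7). Under these assumptions, a geometric bound for policy evaluation with constants common to all policies, however obtained, delivers every conclusion of Ren and Stachurski. Common constants are unnecessary if the aggregator is convex, or if the state space is compact and the aggregator is continuous from above (Theorem 8). Their main theorem is a special case.

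The key step is Proposition 5. For a Lipschitz, weakly convex aggregator, whatever a nonstationary plan attains from a given state over a sufficiently long horizon is nearly attained by a stationary policy over any prescribed shorter horizon. The length required does not depend on the state.

Several recent papers are close to this one. Building on Bertsekas (2017) and Sargent and Stachurski (2025), Peng, Stachurski and Yang (2026) derive optimality from global stability of the policy operators. They require a greedy policy for every candidate value function, and they obtain monotone convergence without a rate. Their hypotheses do not imply uniform convergence (Example 2 below). Peng, Stachurski and Yeh (2026) obtain geometric convergence when the increments of all policy operators are dominated by one homogeneous operator of spectral radius less than one. That condition implies our rate condition but is not necessary for it. Concavity and subhomogeneity are used by Marinacci and Montrucchio (2010), Bloise and Vailakis (2018), Peng and Stachurski (2025) and Jaśkiewicz and Nowak (2026). Our theorems do not contain these results, some of which allow unbounded rewards or maximization of nonsmooth concave aggregators. For linear aggregators, the idea that stationary policies determine stability goes back to Veinott (1969); see also Pliska (1978) and Blondel and Nesterov (2009). We are not aware of an earlier nonlinear version for weakly convex aggregators on general state spaces.

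## 2. General results

### 2.1. Preliminaries

Let $\mathsf X$ be a metric space and $\|\cdot\|$ the supremum norm. Write $f\ll g$ if $f\le g-\varepsilon$ for some constant $\varepsilon>0$. Fix bounded continuous functions $w_1\le w_2$ and set $D:=\|w_2-w_1\|$. Let $\mathcal V$ be the Borel functions between $w_1$ and $w_2$, and let $\mathcal C$ be the continuous ones.

A monotone self-map $S$ of $\mathcal V$ or $\mathcal C$ is *globally stable* if it has a fixed point $\bar v$ to which all orbits converge in norm. Its *rate* is then
$$\operatorname{rate}(S):=\limsup_n\ \sup_v\|S^nv-\bar v\|^{1/n},$$
and $S$ is *geometrically stable* if the rate is less than one. By monotonicity, only the orbits of $w_1$ and $w_2$ matter.

**Theorem 1** (Du, 1990). *A monotone convex self-map $S$ of $\mathcal V$ or $\mathcal C$ with $Sw_2\ll w_2$ is geometrically stable.*

Fix $\alpha\in(0,1]$. Call a real- or function-valued map $\Phi$ on $\mathcal V$ or $\mathcal C$ *$(L,C)$-regular* if it is monotone, $L$-Lipschitz and, for all $v,w$ and $s\in[0,1]$,
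$$\Phi((1-s)v+sw)\le(1-s)\Phi v+s\Phi w+Cs\|v-w\|^{1+\alpha}.\tag{1}$$
Inequality (1) is a form of weak convexity, or paraconvexity (Rolewicz, 1979; Vial, 1983).

We use three elementary facts. First, if $\Phi$ is monotone and $L$-Lipschitz on a lattice of functions and $\eta\ge0$, comparison with $v\vee w$ shows that
$$v\le w+\eta\ \Longrightarrow\ \Phi v\le\Phi w+L\eta.\tag{2}$$
Second, by (2), if $\Phi$ is $(L',C')$-regular and $S$ is an $(L,C)$-regular self-map, then $\Phi\circ S$ is $(L'L,\,L'C+C'L^{1+\alpha})$-regular. Thus an $n$-fold composition of $(L,C)$-regular maps is $(L^n,C_n)$-regular, where $C_n$ depends only on $n,L,C,\alpha$. Third, suppose that $\Phi$ is monotone and satisfies (1) for the pair $v,v+t$. If $h:=\|w-v\|\le t$, then $w\le(1-h/t)v+(h/t)(v+t)$, so
$$\Phi w-\Phi v\le\Big(\frac{\|\Phi(v+t)-\Phi v\|}{t}+Ct^\alpha\Big)\|w-v\|.\tag{3}$$

The next lemma says that a regular functional cannot depend heavily on each of many nearly disjoint sets.

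**Lemma 2.** *Given $L,C,J$ and $\varepsilon>0$, there is an integer $M\ge2$ with the following property. Let $\Phi:\mathcal V\to\mathbb R$ be $(L,C)$-regular, let $b\in\mathcal V$, and let $E_1,\dots,E_M$ be Borel sets such that no point lies in more than $J$ of them. Then, for some $i$, the function $b'$ equal to $w_1$ on $E_i$ and to $b$ elsewhere satisfies $\Phi b'\ge\Phi b-\varepsilon$.*

**Proof.** Let $z_1,\dots,z_m\in\mathcal V$ have mutual distances at most $h$, and let $y_l$ be the mean of the first $l$. Taking $s=1/l$ in (1) gives $l\Phi y_l\le(l-1)\Phi y_{l-1}+\Phi z_l+Ch^{1+\alpha}$. Summing,
$$\Phi y_m\le\max_l\Phi z_l+Ch^{1+\alpha}.\tag{4}$$

Choose integers $q,m\ge2$ with $LDJ/m+CD^{1+\alpha}q^{-\alpha}\le\varepsilon$. Put $M:=m^q$ and $e:=(b-w_1)/q$. Start from $I_0:=\{1,\dots,M\}$ and $b_0:=b$.

Suppose that $k<q$, that $I_k$ has $m^{q-k}$ elements, and that $b-ke\le b_k\le b$. Split $I_k$ into $m$ equal blocks. Let $F_l$ be the union of the sets $E_i$ indexed by block $l$, and put $z_l:=b_k-e\mathbf 1_{F_l}\in\mathcal V$. The $z_l$ have mutual distances at most $D/q$. No point lies in more than $J$ of the $F_l$, so the mean of the $z_l$ is within $DJ/(qm)$ of $b_k$. By (4), some $l$ satisfies $\Phi z_l\ge\Phi b_k-\varepsilon/q$. Let $I_{k+1}$ be that block and let $b_{k+1}:=z_l$.

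Finally, $I_q=\{i\}$ for some $i$. The function $b_q$ equals $w_1$ on $E_i$ and is at most $b$ elsewhere. Hence $\Phi b'\ge\Phi b_q\ge\Phi b-\varepsilon$. ∎

### 2.2. A dynamic decision problem

We use the model of Ren and Stachurski (2021). Actions lie in a metric space $\mathsf A$, the actions feasible at $x$ form the set $\Gamma(x)$, and $\mathbb G$ is the graph of $\Gamma$. The aggregator $H(x,a,v)$ is the lifetime reward from $(x,a)\in\mathbb G$ when continuation values are $v\in\mathcal V$. The following conditions are in force throughout.

- **(A1)** $\Gamma$ is continuous, with nonempty compact values.
- **(A2)** $H(\cdot,\cdot,v)$ is Borel for $v\in\mathcal V$ and continuous for $v\in\mathcal C$.
- **(A3)** $H(x,a,\cdot)$ is monotone.
- **(A4)** $w_1(x)\le H(x,a,w_1)$ and $H(x,a,w_2)\le w_2(x)$ on $\mathbb G$.

We take $\mathsf A$ to be separable. This serves only to ensure that Borel maximizers of $H(x,\cdot,v)$ exist for $v\in\mathcal C$ (Aliprantis & Border, 2006, Theorem 18.19), a fact that Ren and Stachurski also use.

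They call the program *convex* if each $H(x,a,\cdot)$ is convex and there is an $\varepsilon>0$ with $H(x,a,w_2)\le w_2(x)-\varepsilon$ on $\mathbb G$. Our shape condition is the following.

**Assumption 2.1** (Weak value convexity). There are $L\ge1$ and $C\ge0$ such that $H(x,a,\cdot)$ is $(L,C)$-regular on $\mathcal V$ for every $(x,a)\in\mathbb G$.

This holds whenever $H$ has a derivative in $v$ that is bounded and $\alpha$-Hölder, uniformly over $\mathbb G$. It also holds for every Lipschitz convex aggregator.

### 2.3. Policies

Let $\Sigma$ be the set of Borel selections from $\Gamma$. Each $\sigma\in\Sigma$ defines a self-map of $\mathcal V$ by $T_\sigma v(x):=H(x,\sigma(x),v)$.

**Assumption 2.2** (Stable policies). Each $T_\sigma$ is globally stable on $\mathcal V$.

No rate and no uniformity over $\sigma$ are assumed. The fixed point $v_\sigma$ of $T_\sigma$ is the lifetime value of $\sigma$. The *value function* is $v^*:=\sup_\sigma v_\sigma$, and $\sigma$ is *optimal* if $v_\sigma=v^*$. Define
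$$\Delta_n:=\Big\|\sup_{\sigma\in\Sigma}T_\sigma^nw_2-v^*\Big\|,\qquad\rho:=\limsup_n\Delta_n^{1/n}.\tag{5}$$
These quantities involve only stationary policies. The envelope in (5) decreases in $n$ and dominates $v^*$, so $\Delta_n$ is decreasing and $\rho\le1$. Note that
$$\|T_\sigma^nw_2-v_\sigma\|\le K\lambda^n\ \text{ for all }\sigma,n\quad\Longrightarrow\quad\rho\le\lambda.\tag{6}$$

Assumptions 2.1 and 2.2 are in force for the rest of Sections 2.3 and 2.4. Let $\mathcal B_\delta:=\{v\in\mathcal V:\|v-v^*\|\le\delta\}$. The next lemma turns geometric attraction into local contraction. It is a one-sided relative of the principle of linearized instability under a Hölder remainder (Henry, 1981; Gallay et al., 2017).

**Lemma 3.** *Let $v^*\in\mathcal V$ and $v^*+\gamma\le w_2$, where $\gamma>0$. Let $\Sigma_0\subset\Sigma$ and $\lambda\in(0,1)$, and suppose that $T_\sigma^nw_2\le v^*+K\lambda^n$ for all $\sigma\in\Sigma_0$ and all $n$. Then, for each $\mu>\lambda$, there are $p\in\mathbb N$ and $\delta>0$ such that $T_\sigma^p$ is $(\mu^p/2)$-Lipschitz on $\mathcal B_\delta$ whenever $\sigma\in\Sigma_0$ and $\|T_\sigma v^*-v^*\|\le\delta$.*

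**Proof.** Let $\Sigma_\delta:=\{\sigma\in\Sigma_0:\|T_\sigma v^*-v^*\|\le\delta\}$. Let $\ell_n(\delta)$ be the supremum over $\Sigma_\delta$ of the Lipschitz modulus of $T_\sigma^n$ on $\mathcal B_\delta$, with $\sup\emptyset=0$. Put $\ell_n:=\lim_{\delta\downarrow0}\ell_n(\delta)\le L^n$. For $\sigma\in\Sigma_\delta$ we have
$$T_\sigma^n\mathcal B_\delta\subset\mathcal B_{(n+1)L^n\delta}.\tag{7}$$
Hence $\ell_{m+n}\le\ell_m\ell_n$, and $r:=\lim\ell_n^{1/n}$ exists. It suffices to show that $r\le\lambda$, and we may assume that $r>0$.

Fix $\bar r>r$ and $\theta\in(0,1)$. Choose $p_0$ and $\delta_0$ with $\ell_{p_0}(\delta_0)\le\bar r^{p_0}$. Put
$$Q:=\max\{1,\bar r\},\qquad\Lambda:=\max\{1,L/\bar r\}^{p_0},\qquad t:=(\theta/Q)^n,$$
where $n$ is so large that $2t\le\gamma$ and $8L\Lambda\theta^n\le\delta_0$. Take $\delta\le t/2$ so small that $\|T_\sigma^kv^*-v^*\|\le t$ for all $k\le n$ and $\sigma\in\Sigma_\delta$. Fix such a $\sigma$, and write $U_k:=\mathcal B_{\delta_0/(2Q^k)}$.

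Let $k\le n$ and $v\in U_k$. For $jp_0\le k$, induction on $j$ gives
$$\|T_\sigma^{jp_0}v-T_\sigma^{jp_0}v^*\|\le\bar r^{jp_0}\|v-v^*\|\le\delta_0/2,$$
so these iterates remain in $\mathcal B_{\delta_0}$. It follows that
$$T_\sigma^k\text{ is }\Lambda\bar r^k\text{-Lipschitz on }U_k\qquad(k\le n).\tag{8}$$

Now take $v\in\mathcal B_\delta$ and $s\in[0,1]$. Both $v$ and $v+t$ lie in $\mathcal B_{2t}\subset U_n$. Put $y_k:=(1-s)T_\sigma^kv+sT_\sigma^k(v+t)$. By (8), $\|y_k-v^*\|\le3\Lambda Q^kt$. So, for $k<n$, both $y_{k+1}$ and $T_\sigma y_k$ are within $4L\Lambda Q^{k+1}t$ of $v^*$ and hence belong to $U_{n-k-1}$. By (1) and (8),
$$T_\sigma y_k\le y_{k+1}+Cs(\Lambda\bar r^kt)^{1+\alpha}.$$
Apply $T_\sigma^{n-k-1}$, use (2) on the lattice $U_{n-k-1}$, and sum over $k<n$. This gives
$$T_\sigma^ny_0\le y_n+nC\Lambda^{2+\alpha}\bar r^{n-1}Q^{\alpha n}\,s\,t^{1+\alpha},$$
which is (1) for $T_\sigma^n$ and the pair $v,v+t$. Also, by (7),
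$$0\le T_\sigma^n(v+t)-T_\sigma^nv\le K\lambda^n+(n+1)L^n\delta.$$
Applying (3) and letting $\delta\downarrow0$, we obtain
$$\ell_n\le K(\lambda Q/\theta)^n+nC\Lambda^{2+\alpha}\bar r^{n-1}\theta^{\alpha n}$$
for all large $n$. Thus $r\le\max\{\lambda Q/\theta,\ \bar r\theta^\alpha\}$. Let $\bar r\downarrow r$. Since $r\theta^\alpha<r$, we get $r\le\lambda\max\{1,r\}/\theta$. Letting $\theta\uparrow1$ and using $\lambda<1$ gives $r\le\lambda$. ∎

### 2.4. Maximization

The Bellman operator is $Tv(x):=\max_{a\in\Gamma(x)}H(x,a,v)$. By Berge's theorem it maps $\mathcal C$ into itself, and it is $(L,C)$-regular. A policy is *$v$-greedy* if $T_\sigma v=Tv$. The conclusions of Theorem 3 of Ren and Stachurski (2021) are:

- **(a)** $T$ is geometrically stable on $\mathcal C$.
- **(b)** $v^*$ belongs to $\mathcal C$ and is the only fixed point of $T$ there.
- **(c)** An optimal policy exists, and the optimal policies are exactly the $v^*$-greedy ones.

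Write $u_n:=T^nw_2$. This sequence decreases, and $T_\sigma^nw_2\le u_n$ for every $\sigma$. Hence
$$v^*\le u_n\quad\text{and}\quad\Delta_n\le\|u_n-v^*\|.\tag{9}$$

The next lemma is the verification argument of Ren and Stachurski.

**Lemma 4.** *If $T$ has a fixed point in $\mathcal C$, then (b) and (c) hold.*

**Proof.** Let $\bar v\in\mathcal C$ be a fixed point. Every $\sigma$ satisfies $T_\sigma^n\bar v\le\bar v$, so $v_\sigma\le\bar v$. Equality holds if and only if $T_\sigma\bar v=\bar v$, that is, if and only if $\sigma$ is $\bar v$-greedy. Such a policy exists, so $\bar v=v^*$. ∎

We now reverse the comparison between $u_n$ and the stationary iterates. The choice of time windows below is a pigeonhole device of the kind used in metastability arguments (Tao, 2008).

**Proposition 5.** *For every $R\in\mathbb N$ and $\varepsilon>0$ there is an $N$, depending only on $R,\varepsilon,L,C,\alpha$ and $D$, such that*
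$$T^Nw_2\le\sup_{\sigma\in\Sigma}T_\sigma^Rw_2+\varepsilon.$$
*Assumption 2.2 is not needed for this statement.*

**Proof.** Put $\eta:=\varepsilon/(2RL^R)$. Let $M$ be given by Lemma 2 for the constants $L^R$, $\max_{j\le R}C_j$, $J=D/\eta$ and the tolerance $\varepsilon/(2R)$. Set $N:=M^R$. Fix $x\in\mathsf X$, and let $\sigma_n$ be $u_{n-1}$-greedy, so that $T_{\sigma_n}u_{n-1}=u_n$.

We construct nested integer intervals $[m_j,n_j]$ of length $M^{R-j}$, for $0\le j\le R$, starting with $[0,N]$. Given these intervals, put $G_0:=\emptyset$ and
$$G_j:=\{y:u_{m_j}(y)-u_{n_j}(y)\le\eta\}\qquad(j\ge1).$$
The sets $G_j$ are Borel, and they increase with $j$ because the intervals are nested. On $G_j\setminus G_{j-1}$ define $\sigma:=\sigma_{n_j}$. Let $S_jv$ equal $T_\sigma v$ on $G_j$ and $w_1$ elsewhere. This is an $(L,C)$-regular self-map of $\mathcal V$, and it is unaffected by later stages of the construction. Put $\Phi_j(v):=(S_1\cdots S_jv)(x)$ and $\Phi_0(v):=v(x)$.

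We choose the intervals so that
$$\Phi_j(u_{n_j-1})\ge u_N(x)-j\varepsilon/R.\tag{10}$$
This holds for $j=0$. Suppose that it holds for some $j<R$. Split $[m_j,n_j]$ into $M$ consecutive intervals $[m,n]$ of equal length, and attach to each the set $\{u_m-u_n>\eta\}$. Since $(u_n)$ decreases by at most $D$ in total, no point lies in more than $D/\eta$ of these sets. Apply Lemma 2 to $\Phi_j$ and $b=u_{n_j-1}$, and let $[m_{j+1},n_{j+1}]$ be the interval it selects. The function $b'$ equal to $u_{n_j-1}$ on $G_{j+1}$ and to $w_1$ elsewhere then satisfies
$$\Phi_j(b')\ge\Phi_j(u_{n_j-1})-\varepsilon/(2R).$$

Take $y\in G_{j+1}$, say $y\in G_i\setminus G_{i-1}$ with $1\le i\le j+1$. We have $n_{j+1}\le n_i$ and $m_i\le m_{j+1}\le n_j-1$. Therefore
$$T_\sigma u_{n_{j+1}-1}(y)\ge T_{\sigma_{n_i}}u_{n_i-1}(y)=u_{n_i}(y)\ge u_{m_i}(y)-\eta\ge u_{n_j-1}(y)-\eta.$$
So $S_{j+1}u_{n_{j+1}-1}\ge b'-\eta$ on all of $\mathsf X$. By (2),
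$$\Phi_{j+1}(u_{n_{j+1}-1})\ge\Phi_j(b')-L^R\eta,$$
which proves (10) for $j+1$.

Set $\sigma:=\sigma_1$ off $G_R$. Then $\sigma\in\Sigma$ and $S_j\le T_\sigma$ for all $j$. Hence $T_\sigma^Rw_2(x)\ge\Phi_R(u_{n_R-1})\ge u_N(x)-\varepsilon$. ∎

To obtain rates we use an error bound for approximate subsolutions. Suppose that $T$ is globally stable, so that its fixed point is $v^*$, and that $v^*+\gamma\le w_2$ with $\gamma>0$. For $\mu\in(0,1]$, say that **E($\mu$)** holds if there are $B<\infty$ and $\gamma_0\in(0,\gamma]$ such that, for all continuous $f$ with $0\le f\le\gamma_0$ and all $\delta\ge0$,
$$T(v^*+f)\ge v^*+\mu f-\delta\tag{11}$$
implies $\|f\|\le B\delta$.

Inequality (11) can be extrapolated. Let $f$ satisfy (11), let $\sigma$ be $(v^*+f)$-greedy, and let $c\ge1$ with $c\|f\|\le\gamma$. Apply (1) to the pair $v^*,v^*+cf$ with $s=1/c$. Since $T_\sigma v^*\le v^*$, we get
$$T_\sigma(v^*+cf)\ge v^*+\mu cf-c\delta-C(c\|f\|)^{1+\alpha}.\tag{12}$$

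**Lemma 6.** *In this setting, if E($\mu$) holds, then there is a $\mu'<\mu$ such that the Lipschitz modulus of $T^n$ on $\mathcal C$ is $O(\mu'^n)$.*

**Proof.** We may assume that $B\ge1/\mu$. Put $\nu:=\mu-1/(2B)>0$. If (11) holds with $\nu$ in place of $\mu$, then $\|f\|\le B\delta+\|f\|/2$. So E($\nu$) holds with constant $2B$.

Take any $\delta>0$ with $(2BL+1)\delta\le\nu\gamma_0$ and $C(2B\delta)^{1+\alpha}\le\delta$. Define
$$f_0:=0,\qquad f_{k+1}:=\big(T(v^*+f_k)-v^*+\delta\big)/\nu.$$
Then $f_1=\delta/\nu\le\gamma_0$. Suppose that $0\le f_{k-1}\le f_k\le\gamma_0$. Monotonicity gives $f_{k+1}\ge f_k$, that is, $T(v^*+f_k)\ge v^*+\nu f_k-\delta$. Hence $\|f_k\|\le2B\delta$, and so $f_{k+1}\le(2BL+1)\delta/\nu\le\gamma_0$. By induction, these bounds hold for all $k$.

For $s\in[0,1]$, inequality (1) now gives
$$T(v^*+sf_k)\le v^*+s(\nu f_{k+1}-\delta)+Cs(2B\delta)^{1+\alpha}\le v^*+s\nu f_{k+1}.$$
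Thus $T^n(v^*+f_1)\le v^*+\nu^nf_{n+1}$. Writing $t=\delta/\nu$, we conclude that
$$0\le T^n(v^*+t)-v^*\le2Bt\nu^n$$
for all $n$ and all sufficiently small $t>0$.

Fix $\mu'\in(\nu,\mu)$. For small $t$ and $\delta'\le t/2$, inequality (3) bounds the Lipschitz modulus of $T^p$ on $\mathcal C\cap\mathcal B_{\delta'}$ by
$$2B\nu^p+C_pt^\alpha+2L^p\delta'/t.$$
Choosing $p$, then $t$, then $\delta'$ makes this at most $\mu'^p$. The set $\mathcal C\cap\mathcal B_{\delta'}$ is then invariant under $T^p$, and by global stability it contains $T^m\mathcal C$ for some $m$. Since $T$ is Lipschitz, the claim follows. ∎

### 2.5. Minimization

Replacing $H(x,a,v)$ by $-H(x,a,-v)$ and $[w_1,w_2]$ by $[-w_2,-w_1]$ turns a minimization problem into a maximization problem. Every result therefore has a version for minimization. In it, weak convexity becomes weak concavity, $\Delta_n$ becomes $\|v^*-\inf_\sigma T_\sigma^nw_1\|$, the relation $\ll w_2$ becomes $\gg w_1$, and continuity from above becomes continuity from below. Smooth aggregators are covered in both cases.

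### 2.6. Main results

**Theorem 7.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) $T$ is globally stable on $\mathcal C$ if and only if $\Delta_n\to0$. In that case (b) and (c) hold.*

*(ii) Suppose that $v^*\ll w_2$. Then (a)–(c) hold if and only if $\rho<1$. In that case*
$$\operatorname{rate}(T)=\rho,$$
*and the Lipschitz modulus of $T^n$ on $\mathcal C$ is $O(\mu^n)$ for every $\mu>\rho$.*

**Proof.** (i) If $T$ is globally stable, Lemma 4 gives (b) and (c), and (9) gives $\Delta_n\to0$.

Conversely, let $\Delta_n\to0$. By Proposition 5, for each $R$ and $\varepsilon$ there is an $N$ with $v^*\le u_N\le v^*+\Delta_R+\varepsilon$. As $(u_n)$ decreases, it converges uniformly to $v^*$. Hence $v^*\in\mathcal C$ and $Tv^*=v^*$. By Lemma 4 there is an optimal policy $\sigma$. For $v\in\mathcal C$ we have $T_\sigma^nw_1\le T^nv\le u_n$, and both bounds converge uniformly to $v^*$.

(ii) If (a) holds, then Lemma 4 and (9) give $\rho\le\operatorname{rate}(T)<1$.

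Now suppose that $\rho<1$, so that part (i) applies. Choose $\gamma>0$ with $v^*+\gamma\le w_2$, and fix $\rho<\lambda<\mu<1$. Lemma 3 applies with $\Sigma_0=\Sigma$. Let $p$ and $\delta_1$ be the constants it provides. We verify E($\mu$).

Let $f$ and $\delta$ satisfy (11), where $0\le f\le\gamma_0$ and $L\mu^{-p}\gamma_0\le\min\{\gamma,\delta_1\}$. Let $\sigma$ be $(v^*+f)$-greedy. Then
$$v^*\ge T_\sigma v^*\ge T(v^*+f)-L\|f\|\ge v^*-\delta_1.$$
Lemma 3 therefore gives
$$T_\sigma^p(v^*+\mu^{-p}f)\le T_\sigma^pv^*+\|f\|/2\le v^*+\|f\|/2.$$
On the other hand, apply (12) successively with $c=\mu^{-p},\dots,\mu^{-1}$, and propagate the errors using (2). This gives
$$T_\sigma^p(v^*+\mu^{-p}f)\ge v^*+f-B'\big(\delta+\|f\|^{1+\alpha}\big),$$
where $B'$ depends only on $p,\mu,L,C,\alpha$. Hence $\|f\|/2\le B'(\delta+\|f\|^{1+\alpha})$. If $\gamma_0$ is also so small that $B'\gamma_0^\alpha\le1/4$, then $\|f\|\le4B'\delta$.

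Thus E($\mu$) holds, and Lemma 6 gives the Lipschitz bound. Since $\mu\in(\rho,1)$ was arbitrary, $\operatorname{rate}(T)\le\rho$. The reverse inequality follows from (9). ∎

The domination condition of Peng, Stachurski and Yeh (2026) implies Assumption 2.2 and, by (6), that $\rho<1$. The converse fails already with one state and one action. On $[0,3]$, take a smooth monotone $H$ that vanishes on $[0,2]$ and has $H(3)=1$. Then $\rho=0$, although the slope of $H$ exceeds one somewhere.

The criterion $\rho<1$ is uniform over policies. We next give two cases in which the uniformity is automatic. Call $H$ *continuous from above* if $H(x,a,v_n)\to H(x,a,v)$ whenever $v_n\in\mathcal C$ and $v_n\downarrow v$ pointwise.

**Theorem 8.** *Let Assumptions 2.1 and 2.2 hold, and suppose that $v_\sigma\ll w_2$ for each $\sigma\in\Sigma$.*

*(i) If each $H(x,a,\cdot)$ is convex, then (a)–(c) hold.*

*(ii) If $\mathsf X$ is compact and $H$ is continuous from above, then $T$ is globally stable, (b) and (c) hold, and*
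$$\operatorname{rate}(T)=\max\{\operatorname{rate}(T_\sigma):\sigma\text{ optimal}\},$$
*where the maximum is attained. In particular, (a) holds if and only if $T_\sigma$ is geometrically stable for every optimal $\sigma$.*

**Proof.** (i) For $0\le g\le w_2-w_1$, put $Fg:=w_2-T(w_2-g)$ and $F_\sigma g:=w_2-T_\sigma(w_2-g)$. With $\theta:=1/(2L)$, the map $\theta F$ is a contraction on the continuous functions in this interval. Let $h$ be its fixed point, and let $\sigma$ be $(w_2-h)$-greedy, so that $h=\theta F_\sigma h$.

Since $F_\sigma$ is concave and $F_\sigma0\ge0$, we have $F_\sigma(cg)\ge cF_\sigma g$ for $c\in[0,1]$. By induction,
$$h\ge\theta^nF_\sigma^n0=\theta^n(w_2-T_\sigma^nw_2).$$
The right side is $\gg0$ for large $n$, so $h\gg0$. Now $(\theta F)^N0\to h$ uniformly and $(\theta F)^N0\le F^N0=w_2-u_N$. Hence $u_N\le w_2-\varepsilon$ for some $N$ and some $\varepsilon>0$. In particular, $v^*\ll w_2$.

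Put $q:=1-\varepsilon/D$. Every policy $\tau$ satisfies $T_\tau^Nw_2\le w_2-\varepsilon\le v_\tau+q(w_2-v_\tau)$. As $T_\tau^N$ is monotone and convex and fixes $v_\tau$, induction gives $T_\tau^{kN}w_2\le v_\tau+q^k(w_2-v_\tau)$. So $\rho\le q^{1/N}<1$, and Theorem 7 applies.

(ii) The set $\mathbb G$ is compact. Hence any upper semicontinuous function $\mathbb G\to[-\infty,\infty)$ is maximized over $\Gamma(x)$, for every $x$, by some policy in $\Sigma$ (Bertsekas & Shreve, 1978, Proposition 7.33). An upper semicontinuous $v\in\mathcal V$ is a decreasing limit of elements of $\mathcal C$, so $H(\cdot,\cdot,v)$ is upper semicontinuous.

*Step 1: global stability.* This step is a standard monotone limit argument (Schäl, 1975; Bloise et al., 2024). Let $u:=\lim u_n$. For each $x$, the sets $\{a\in\Gamma(x):H(x,a,u_n)\ge u(x)\}$ are nonempty, compact and nested. So $\max_aH(x,a,u)\ge u(x)$, and some $\sigma\in\Sigma$ satisfies $T_\sigma u\ge u$. Then $u\le v_\sigma\le v^*\le u$. In particular, $v^*+\gamma\le w_2$ for some $\gamma>0$.

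Since $T_\sigma^nw_1\le T^nw_1\le u$, the function $u$ is a uniform limit of continuous functions. By Dini's theorem, $u_n\to v^*$ uniformly. Theorem 7 and (9) give global stability, (b), (c) and $\operatorname{rate}(T)=\rho$.

*Step 2: the rate of an optimal policy.* Every optimal $\sigma$ has $\operatorname{rate}(T_\sigma)\le\rho$. This is trivial if $\rho=1$. Otherwise it follows from Lemma 3, because $T_\sigma v^*=v^*$ and some iterate of $T_\sigma$ maps $\mathcal V$ into $\mathcal B_\delta$. If $\rho=0$, the proof is complete.

*Step 3: attainment.* Let $\rho>0$. By Lemma 6, E($\rho$) fails. So there are continuous $f_k\ge0$ and numbers $\delta_k\ge0$ satisfying (11) with $\mu=\rho$ and
$$k\delta_k<t_k:=\|f_k\|\le\gamma/k.$$
Put $g_k:=f_k/t_k$. Following Barles and Perthame (1987), let $g(x)$ be the supremum of $\limsup_kg_k(x_k)$ over all sequences $x_k\to x$. The function $g$ is upper semicontinuous and takes values in $[0,1]$. By compactness, $\max g=1$, and $\|(g_k-\phi)^+\|\to0$ for every continuous $\phi\ge g$.

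Fix $x$. Along a subsequence there are $x_k\to x$ with $g_k(x_k)\to g(x)$, and $(v^*+f_k)$-greedy actions $a_k$ at $x_k$ that converge to some $a\in\Gamma(x)$. Fix $t\in(0,\gamma]$. For large $k$, inequality (12) with $c=t/t_k$ gives
$$H(x_k,a_k,v^*+tg_k)\ge v^*(x_k)+\rho tg_k(x_k)-t/k-Ct^{1+\alpha}.$$
Let $\phi$ be continuous with $g\le\phi\le1$. By (2) and (A2), we can pass to the limit and obtain
$$H(x,a,v^*+t\phi)\ge v^*(x)+\rho tg(x)-Ct^{1+\alpha}.$$
Letting $\phi\downarrow g$ along a sequence gives the same bound with $g$ in place of $\phi$. The action $a$ does not depend on $t$. Thus the upper semicontinuous function
$$\Psi(x,a):=\inf_{0<t\le\gamma}\frac{H(x,a,v^*+tg)-v^*(x)+Ct^{1+\alpha}}{t}$$
satisfies $\max_a\Psi(x,a)\ge\rho g(x)$. A policy $\sigma$ maximizing $\Psi$ therefore obeys
$$T_\sigma(v^*+tg)\ge v^*+\rho tg-Ct^{1+\alpha}\qquad(0<t\le\gamma).\tag{13}$$
Letting $t\downarrow0$ shows that $\sigma$ is $v^*$-greedy, and hence optimal.

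Suppose that $\operatorname{rate}(T_\sigma)<\rho$. Lemma 3, with $\Sigma_0=\{\sigma\}$ and $\mu=\rho$, gives a $p$ such that $T_\sigma^p(v^*+tg)\le v^*+\rho^pt/2$ for small $t$. Iterating (13) gives
$$T_\sigma^p(v^*+tg)\ge v^*+\rho^ptg-pL^pCt^{1+\alpha}.$$
For small $t$, these bounds contradict each other at a point where $g=1$. Hence $\operatorname{rate}(T_\sigma)=\rho$. ∎

By Theorem 1 applied to $T_\sigma^n$, both hypotheses on policies in part (i) hold as soon as each $\sigma$ has some $n$ with $T_\sigma^nw_2\ll w_2$. The horizon and the margin may depend on $\sigma$. Ren and Stachurski require $n=1$ and a common margin.

Their theorem follows from part (i), even though they do not assume Lipschitz continuity. In a convex program with margin $\varepsilon$, all the operators map into $[w_1,w_2-\varepsilon]$. We may therefore replace $w_2$ by $w_2-\varepsilon/2$. On the smaller interval, (3) with $t=\varepsilon/2$ shows that $H$ is $(2D/\varepsilon)$-Lipschitz. Part (i) applies there, and its conclusions extend to the original interval after one iteration.

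## 3. Applications

We describe two classes of programs that need not be convex, and then examine the role of the hypotheses.

### 3.1. Smooth recursive preferences

Let $w_1<w_2$ be constants and put $I:=[w_1,w_2]$. Consider $H(x,a,v)=W(x,a,Nv(x,a))$, where
$$Nv(x,a):=\chi^{-1}\left(\int\chi\circ\psi^{-1}\Big(\int\psi(v(x'))\,\pi_\omega(x,a,\mathrm dx')\Big)\,m(x,\mathrm d\omega)\right).$$
Here $\pi_\omega$ is the transition kernel under model $\omega$, and $m$ is a belief over models. The functions $\psi$ and $\chi$ describe attitudes to risk and to ambiguity. This form includes the specifications of Epstein and Zin (1989) and Ju and Miao (2012). A narrow framing term depending only on $(x,a)$ can be absorbed into $W$.

Assume (A1), (A2) and (A4). Let $\psi$ and $\chi$ be $C^2$ on $I$ with nonvanishing derivatives. Let $W(x,a,\cdot)$ be nondecreasing and $C^2$ on $I$, with both derivatives bounded uniformly over $\mathbb G$. By the chain rule, the first two derivatives of $s\mapsto H(x,a,v+s(w-v))$ are bounded by constant multiples of $\|w-v\|$ and $\|w-v\|^2$. So Assumption 2.1 holds with $\alpha=1$, whatever the curvature of $W$, $\psi$ and $\chi$. Continuity from above follows from dominated convergence.

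If $\mathsf X$ is compact, Theorem 8 reduces the control problem to the uncontrolled one. Whenever the utility recursion of each policy is geometrically stable with $v_\sigma\ll w_2$, conclusions (a)–(c) hold, and value iteration converges at the rate of the slowest optimal policy. For general $\mathsf X$, Theorem 7 gives (a)–(c) if the constants and the margin are common to all policies. For Epstein–Zin power specifications with bounded positive rewards, convergence is already known (see Jaśkiewicz & Nowak, 2026), and the addition is the exact rate.

### 3.2. Perturbations of convex programs

An arbitrarily small smooth perturbation can destroy convexity. It does not destroy (a)–(c).

**Proposition 9.** *Let $H$ define a convex program, and fix $L,C,\alpha$. There is an $\eta>0$ such that (a)–(c) hold for every aggregator $\tilde H$ that satisfies (A1)–(A4), Assumption 2.1 with these constants, and $|\tilde H-H|\le\eta$ on $\mathbb G\times\mathcal V$.*

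**Proof.** Let $\varepsilon$ be the margin of $H$, and put $q:=1-\varepsilon/D$. Since $T_\sigma w_2\le qw_2+(1-q)v$ for every $v\in\mathcal V$, convexity and induction give
$$T_\sigma^nw_2\le q^nw_2+(1-q^n)T_\sigma^nw_1.$$
So the range of $T_\sigma^n$ has diameter at most $Dq^n$. Choose $p$ with $2Dq^p/\varepsilon\le1/4$. By convexity, $\|T_\sigma^p(v+t)-T_\sigma^pv\|\le t/4$ whenever $v\in\mathcal V':=[w_1,w_2-\varepsilon/2]$ and $0<t\le\varepsilon/2$.

Choose such a $t$ with $C_pt^\alpha\le1/4$, and then $\eta\le\varepsilon/2$ with $2pL^p\eta\le t/4$. We have $\|\tilde T_\sigma^pv-T_\sigma^pv\|\le pL^p\eta$ on $\mathcal V$. By (3) and convexity of $\mathcal V'$, each $\tilde T_\sigma^p$ is $(3/4)$-Lipschitz on $\mathcal V'$. Also $\tilde T_\sigma\mathcal V\subset\mathcal V'$. Hence Assumption 2.2 holds for $\tilde H$, its value function is $\ll w_2$, and (6) gives $\rho<1$. Theorem 7 applies. ∎

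### 3.3. The role of the hypotheses

In the following examples $w_1=0$ and $w_2=3$. The function $\varphi$ is smooth and nondecreasing, vanishes on $(-\infty,0]$, and equals one on $[1,\infty)$. Countable sets carry the discrete metric. "Step $n$" refers to the $n$th iterate of $w_2$.

**Example 1** (Weak convexity cannot be dropped from Theorem 7). For each $k\ge1$ take a separate block of $k+2$ states, and denote the values of $v$ on it by $y,z_0,\dots,z_k$.

- At the state carrying $y$, let $H=\varphi(\min\{z_0,\dots,z_{k-1},z_k-1\})$.
- At the state carrying $z_i$, a *low* action gives $H=\varphi(y)$.
- If $i\ge1$, there is also a *high* action, which gives $H=2\varphi(y)\varphi(z_{i-1}-1)$.

This aggregator is Lipschitz and weakly concave.

Under a stationary policy, every low state has value one at step 1. If state $k$ is low, then $y=0$ at step 2. Otherwise some high state $i$ follows a low state, so $z_i=0$ at step 2 and $y=0$ at step 3. In both cases $T_\sigma^4w_2=0$. Thus Assumption 2.2 holds, $v^*=0$ and $\Delta_4=0$.

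Under $T$, induction shows that at step $n\le k$ we have $y=1$, $z_i=1$ for $i<n$, and $z_i=2$ for $i\ge n$. Hence $\|T^nw_2-v^*\|\ge1$ for every $n$, and $T$ is not globally stable.

**Example 2** (Uniformity over policies is needed in general). Take states carrying values $y_j$ for $j\ge1$, and $z_{k,i}$ for $k\ge1$ and $0\le i\le k$. For $i\ge1$, let $j(i)$ be the integer such that $i$ is an odd multiple of $2^{j(i)-1}$.

- At $y_j$, a *safe* action gives $H=1$ and a *risky* action gives $H=2\varphi(z_{j,j})$.
- At $z_{k,0}$, let $H=0$.
- At $z_{k,i}$ with $i\ge1$, let $H=\varphi(z_{k,i-1})\varphi(y_k-1)\varphi(y_{j(i)})$.

This aggregator is uniformly smooth and continuous from above, so Assumption 2.1 holds.

Under any policy, $z_{k,i}=0$ from step $i+1$ on. If all actions are safe, every $z_{k,i}$ vanishes from step 2 on. If the action at $y_j$ is risky, then $y_j=0$ from step $j+2$ on. Any $2^j$ consecutive positive integers include an $i$ with $j(i)=j$, so every $z_{k,i}$ vanishes from step $j+2+2^j$ on. Hence each $T_\sigma$ has a constant iterate, $v_\sigma\le1$, and $v^*$ vanishes at the $z$-states.

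Under $T$, every $y_j$ stays at least one. By induction, at step $n\le k$ we have $y_k=2$ and $z_{k,i}=1$ for $i\ge n$. So again $\|T^nw_2-v^*\|\ge1$ for every $n$. Theorem 8 therefore fails if both convexity and compactness are removed. This example satisfies the hypotheses of Peng, Stachurski and Yang (2026).

**Example 3** (Weak convexity cannot be dropped from Theorem 8(ii)). Take one state, $\mathsf A=[0,1]$ and $H(a,v)=(1-a)\min\{v,a\}$. Then $T_a^nw_2=a(1-a)^n$ for $n\ge1$. So every policy operator is geometrically stable with value zero. But $T^nw_2\ge n^{-1}(1-1/n)^n$, and (a) fails.

## 4. Conclusion

For bounded, Lipschitz and weakly convex programs with globally stable policy operators and $v^*\ll w_2$, stationary policies determine whether value iteration converges geometrically and, when it does, at what rate. This extends the optimality theory of convex programs to smooth aggregators of any curvature and replaces a sufficient condition by an exact one. Unbounded rewards, and moduli of weak convexity slower than a power, remain to be treated.
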